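# The Critical Supervision Ratio of Distributionally Robust Self-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a dataset must be labeled before robust self-learning has no spurious local minima? We answer this question for the semi-supervised adversarial risk of Najafi, Maeda, Koyama and Miyato, with $k$ Gaussian classes in arbitrary position and dimension. The largest unlabeled fraction that is always safe is $k^{-\kappa}$ up to logarithmic factors. We find $\kappa$ in closed form for every finite level of optimism, every admissible adversary and every range of noise variances. Below this threshold, gradient descent converges linearly from any starting point. Just above it, the accurate solution can be a spurious minimum, while every global minimizer misplaces a class by order $\sqrt{\log k}$. We also determine the best optimism parameter. It cancels the adversary under isotropic noise, but under anisotropic noise no choice brings $\kappa$ to zero.

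## 1 Introduction

Najafi et al. [1] combine self-learning with Wasserstein-robust training through the Semi-Supervised Adversarial Risk (SSAR). This objective has three parameters: the supervision ratio $\eta$, the adversary's penalty $\gamma$, and the optimism $\lambda$ with which soft labels are assigned. Their optimization theorem drives the gradient of SSAR to zero, whereas their generalization theorem concerns its global minimizer. For an optimistic learner SSAR need not be convex, so the two theorems may speak about different points.

Labels should close this gap, since with a convex loss the labeled part of SSAR is convex. The Minimum Supervision Ratio of [1] says how many labels make the global minimizer certifiable. We ask how many labels make it the only stationary point, and call the answer the *critical supervision ratio* $\eta_k$.

For $k$ Gaussian classes we prove that $1-\eta_k=k^{-\kappa}$ up to logarithmic factors, with an explicit $\kappa$. Table 1 lists the main cases. For example, the default choice $\lambda=-1$ of [1] gives $\kappa=1/(2\gamma)$ under unit noise. Thus an arbitrarily weak adversary makes the safe unlabeled fraction polynomially small in $k$.

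| Noise variances | Optimism | Exponent $\kappa$ |
|---|---|---|
| in $[\sigma_-^2,\sigma_+^2]$ | $\lambda=-1$ | $1/(2\gamma\sigma_-^2)$ |
| all equal to $\sigma^2$ | $b\ge1$ | $1-1/b$ |
| all equal to $\sigma^2$ | $b\le1$ | $\kappa_0(b)$ |
| in $[\sigma_-^2,\sigma_+^2]$ | best $\lambda<0$ | $\kappa_0(\rho)$ |

*Table 1: Special cases of Theorem 1, where*

$$b=\frac{|\lambda|}{1-\frac1{2\gamma\sigma^2}},\qquad \rho=\frac{1-\frac1{2\gamma\sigma_-^2}}{1-\frac1{2\gamma\sigma_+^2}},\qquad \kappa_0(x)=\frac{2-x-\sqrt{x^2+4(1-x)^2}}{2x}. \tag{1}$$

Sections 1.1 and 1.2 give notation and earlier work. Section 2 states the main theorems, Section 3 draws their consequences, and Section 4 concludes. All proofs are in the appendices.

### 1.1 Notations

Let $k\ge3$ and $L\triangleq\log k$. The label $Y$ is uniform on $\{1,\dots,k\}$. Given $Y=i$, the feature vector is $X_i\sim\mathcal N(\mu_i,\Sigma)$ in $\mathbb R^d$. The covariance $\Sigma$ is known and has spectrum in $[\sigma_-^2,\sigma_+^2]$. Nothing is assumed about the means. The parameter is $\theta=(\theta_1,\dots,\theta_k)$, and the loss is the negative log-likelihood up to a constant:

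$$\ell(x,y;\theta)\triangleq\tfrac12(x-\theta_y)^T\Sigma^{-1}(x-\theta_y).$$

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms on $\mathbb R^d$ and $(\mathbb R^d)^k$.

As in the experiments of [1], the adversary pays squared Euclidean distance and cannot change labels. The adversarial loss and the soft minimum are

$$\phi_\gamma(x,y;\theta)\triangleq\sup_{x'}\big\{\ell(x',y;\theta)-\gamma|x'-x|^2\big\},\qquad \operatorname{softmin}^{(\lambda)}_y q_y\triangleq\frac1\lambda\log\Big(\frac1k\sum_y e^{\lambda q_y}\Big).$$

We assume $2\gamma\sigma_-^2>1$, so that $\phi_\gamma$ is finite. Up to an additive constant, the population SSAR is

$$R(\theta)\triangleq\eta\,\mathbb E\,\phi_\gamma(X,Y;\theta)+(1-\eta)\,\mathbb E\operatorname{softmin}^{(\lambda)}_y\phi_\gamma(X,y;\theta).$$

For $\lambda\ge0$ and $\eta>0$ this function is strongly convex, so we take $-\infty<\lambda<0$. Finally, $t\triangleq(1-\eta)/\eta$ is the number of unlabeled samples per labeled sample.

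### 1.2 Background and Related Works

The penalized loss $\phi_\gamma$ is that of Sinha, Namkoong and Duchi [2]. Theorem C.2 of [1] gives a sufficient condition for convexity of SSAR. It assumes bounded loss gradients, restricts $\lambda$ from below, and does not use $\eta$.

Without labels, Gaussian mixture likelihoods have bad local optima for $k\ge3$ [3], and their structure is studied in [4]. Recent global convergence results for many components use over-parameterization with separation [5], or one dimension with free weights [6]. With labels, Pavlovskaia, Tu and Zhu [7] observed experimentally that local minima disappear as the labeled percentage grows. Sula and Zheng [8] showed that labels improve the contraction factor of well-specified population EM. These works do not determine a label threshold for a tempered or adversarial objective.

As we shall see, optimism and the adversary together act as a misspecified covariance. Misspecification is known to make unlabeled data harmful [9], and down-weighting such data is a standard remedy [10]. Tempered mixtures undergo splitting transitions [11]. Closest to our setting, Serov, Balanov and Bendory [12] describe drift and collapse of the means under a misspecified scalar variance, without labels. They also examine the two configurations from which our lower bound is built, namely coincident means and the regular simplex. To our knowledge, neither the order of the label threshold nor its exponent was known, even in the isotropic case.

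Our upper bound controls the total soft label that one class can collect. This quantity resembles the one in Stone's condition for local averaging [13], and its growth is a form of hubness [14].

## 2 Proposed Framework

### 2.1 Critical Supervision Ratio

**Definition 1.** Fix $\lambda,\gamma,\sigma_-,\sigma_+$. The *critical supervision ratio* $\eta_k$ is the infimum of those $\eta_0\in(0,1]$ for which $R$ has exactly one stationary point for all $\eta\in[\eta_0,1]$, all dimensions, all means, and all $\Sigma$ with spectrum in $[\sigma_-^2,\sigma_+^2]$.

The first step is to absorb $\lambda$ and $\gamma$ into the covariance of the data.

**Lemma 1 (Normal Form).** *Let $\Sigma_\gamma\triangleq\Sigma-I/(2\gamma)$. Apply the map $x\mapsto|\lambda|^{1/2}\Sigma_\gamma^{-1/2}x$ to features, means and parameters. Then $X_i\sim\mathcal N(\mu_i,B)$ with $B\triangleq|\lambda|\Sigma\Sigma_\gamma^{-1}$, and $(k|\lambda|/\eta)R$ equals, up to a constant,*

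$$F(\theta)\triangleq\tfrac12\|\theta-\mu\|^2-tG(\theta),\qquad G(\theta)\triangleq\sum_{i}\mathbb E\log\sum_j e^{-|X_i-\theta_j|^2/2}.$$

We use these coordinates from now on. The admissible matrices $B$ are the symmetric ones with spectrum in $[b_-,b_+]$, where

$$b_\pm\triangleq\frac{|\lambda|}{1-1/(2\gamma\sigma_\mp^2)}.$$

Eigenvalues above one make the soft labels too sharp, and eigenvalues below one make them too flat. Put

$$\alpha\triangleq\min\{1,1/b_+\},\qquad\beta\triangleq\min\{1,b_-\},$$

so that $\beta I\preceq B\preceq I/\alpha$. Positive constants $c,C$ depend only on $(\alpha,\beta)$ and may change from line to line.

**Theorem 1 (Critical Supervision Ratio).** *For all $k\ge3$,*

$$c\,\frac{k^{-\kappa}}{\log^2k}\ \le\ 1-\eta_k\ \le\ C\,k^{-\kappa}\log^2k,$$

*where*

$$\kappa\triangleq1-\alpha+\frac{2-\beta-\sqrt{(2-\beta)^2-4\alpha\beta(1-\beta)}}{2\beta}. \tag{2}$$

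*Moreover $0\le\kappa<1$, and $\kappa=0$ if and only if $b_-=b_+=1$.*

The supervision ratio enters $F$ only through $t$. Hence Theorem 1 also gives the order of the largest safe *weight* for the unlabeled term, whatever the actual fraction of labels. The next two subsections give its two halves in stronger forms.

### 2.2 Numerical Optimization

Denote the soft labels by

$$w_j(x;\theta)\triangleq\frac{e^{-|x-\theta_j|^2/2}}{\sum_l e^{-|x-\theta_l|^2/2}}.$$

**Definition 2 (Load).** The *load* of $B$ is

$$M\triangleq\sup_\theta\,\max_j\ \sum_{i=1}^k\mathbb E_{X\sim\mathcal N(\theta_i,B)}\,w_j(X;\theta).$$

Thus $M$ is the largest factor by which one class can exceed its fair share of soft labels when all the means are correct. The $k$ sums above add up to $k$, so $M\ge1$. Although the load is defined at correct means, it controls the entire landscape.

**Theorem 2 (Global Convergence).** *Suppose $t\le c/(LM)$. Then $F$ has a unique stationary point $\theta^\circ$. It is the global minimizer, has positive definite Hessian, and satisfies*

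$$\max_j|\theta_j^\circ-\mu_j|\le CtM\sqrt L\le L^{-1/2}.$$

*For any $\theta^0$, the iterates $\theta^{m+1}=\theta^m-\nabla F(\theta^m)$ satisfy*

$$\|\theta^m-\theta^\circ\|\le2^{1-(m-m_0)}\sqrt{k/L}\qquad\text{for } m\ge m_0\triangleq\Big\lceil\log_2\Big(1+\sqrt L\sum_j|\theta_j^0-\mu_j|\Big)\Big\rceil.$$

In the original coordinates, this iteration is gradient descent on $R$ with the fixed preconditioner $(k/\eta)\Sigma_\gamma$. The exponent comes from the following dimension-free inequality.

**Theorem 3 (Load Bound).** *We have $M\le3Lk^\kappa/\beta$. If $B\preceq I$, then also $M\le(\det B)^{-1/2}$.*

The proof interpolates between a Gaussian mixture density and a ratio $f/Pf$, where $P$ is an Ornstein–Uhlenbeck operator. This ratio is in weak $L^1$ with constant one, and the best interpolation exponent solves the quadratic equation behind (2).

### 2.3 Spurious Minima

**Theorem 4 (Matching Construction).** *Suppose $\kappa>0$. For every $k$ there is an admissible instance in dimension at most $k+1$ such that the following hold whenever $Ck^{-\kappa}L^2\le t\le c/L$.*

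1. *$F$ has a local minimizer $\theta^\circ$ with positive definite Hessian and $\max_j|\theta_j^\circ-\mu_j|\le Ct\sqrt L$.*
2. *$\theta^\circ$ is not a global minimizer.*
3. *Every global minimizer $\theta^*$ satisfies $\max_j|\theta_j^*-\mu_j|\ge c\log\big(1/(tL)\big)/\sqrt L$.*

At the lower end of this range, the spurious minimizer has polynomially small error, while every global minimizer has error at least $c\sqrt{\log k}$ for large $k$. So $k^{-\kappa}$ is also the threshold for accuracy of the global minimizer, and better optimization cannot move it.

When $\beta=1$ the instance is one-dimensional with coincident means. Its spurious minimum is nondegenerate, so it survives small perturbations that make the means distinct. When $\beta<1$ the means form a regular simplex. In both cases one center lowers the risk by leaving its class to collect soft labels from all the others.

## 3 Implications

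Decreasing $|\lambda|$ offsets the sharpening caused by the adversary, but the amount of sharpening depends on the direction. The next result settles this trade-off, with $\rho$ and $\kappa_0$ as in (1).

**Corollary 1 (Best Optimism).** *Over $\lambda<0$, the exponent $\kappa$ has the unique minimizer*

$$\lambda^*=-\Big(1-\frac1{2\gamma\sigma_-^2}\Big).$$

*The minimum is $\kappa_0(\rho)<1/2$. It is zero if and only if $\sigma_-=\sigma_+$.*

One should therefore calibrate the direction of smallest variance and accept flat labels in the others. This keeps $\kappa$ below $1/2$ against any admissible adversary, whereas the exponent for $\lambda=-1$ approaches one.

At $\lambda^*$ we have $B\preceq I$, so Theorems 2 and 3 also allow $t\le c\rho^{d/2}/L$. The polynomial penalty that remains after tuning is thus a high-dimensional effect. The penalty for $\lambda=-1$ appears already on the line.

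Both landscapes carry over to large datasets.

**Corollary 2 (Empirical Risk).** *Draw $n$ i.i.d. samples and reveal each label independently with probability $\eta$. Almost surely, for all large $n$, the empirical SSAR has exactly one stationary point in the setting of Theorem 2, and has a non-global local minimizer in the setting of Theorem 4.*

## 4 Conclusions

We have determined the exact polynomial order of the unlabeled fraction that robust self-learning tolerates on Gaussian classes, and the optimism that maximizes it. The result is a worst-case statement for balanced classes and a fixed penalty $\gamma$. We have not optimized the logarithmic factors, in particular at the calibrated point $\kappa=0$, and Corollary 2 is asymptotic in $n$. The exponent under a restriction $d\asymp\log k$, where the two bounds of Theorem 3 compete, is left open.

## A Proofs of the Theorems

The lemmas stated in this appendix are proved in Appendix B. We use $L>1$ and $3k\le k^2$ freely.

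Write $\kappa=1-\alpha+\tau$, so that $\tau$ is the smaller root of

$$Q_{\alpha,\beta}(x)\triangleq\beta x^2-(2-\beta)x+\alpha(1-\beta).$$

We have $Q_{\alpha,\beta}(0)\ge0$, $\;Q_{\alpha,\beta}(\alpha/2)=\alpha\beta(\alpha-2)/4<0$, and $Q_{\alpha,\beta}(1-\beta)\le-(1-\beta)^3$. Hence

$$0\le\tau<\alpha/2,\qquad\tau\le1-\beta,\qquad1-\kappa=\alpha-\tau>\tau^2. \tag{3}$$

Also $\tau=0$ exactly when $\beta=1$. This proves the last sentence of Theorem 1.

Put $A\triangleq72/\alpha$, $\;\Delta_i\triangleq|\theta_i-\mu_i|$, and $w_{ij}\triangleq w_j(X_i;\theta)$. Differentiation under the expectation is justified by polynomial growth in $X_i$. With $Y_{ij}\triangleq\langle X_i-\theta_j,v_j\rangle$, it gives

$$\nabla_jG=\sum_i\mathbb E\,w_{ij}(X_i-\theta_j),\qquad \nabla^2G[v,v]=\sum_i\mathbb E\Big[\sum_jw_{ij}\big(Y_{ij}^2-|v_j|^2\big)-\Big(\sum_jw_{ij}Y_{ij}\Big)^2\Big]. \tag{4}$$

Since $G\le kL$, the function $F$ is coercive and has a global minimizer.

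### Proof of Theorem 2

Let $\mathcal S(\theta)\triangleq\{i:\Delta_i>L^{-1/2}\}$ be the set of misplaced centers.

**Lemma A.1.** *There is $K=K(\alpha,\beta)\ge1$ such that, for every $\theta$ and every set $J$ of labels,*

$$\sum_{j}|\nabla_jG|\le\sum_i(\Delta_i+K\sqrt L), \tag{5}$$

$$\sum_{j\in J}|\nabla_jG|\le\sum_{i\in\mathcal S(\theta)}(\Delta_i+K\sqrt L)+K\sqrt L\,M|J|. \tag{6}$$

*If $\mathcal S(\theta)=\emptyset$, then $\|\nabla^2G(\theta)\|_{\rm op}\le KLM$.*

Assume $t\le1/(8KLM)$. The gradient step is $T(\theta)=\mu+t\nabla G(\theta)$. Define

$$\Lambda(\theta)\triangleq\sum_{i\in\mathcal S(\theta)}\Delta_i,$$

and note that $|\mathcal S(\theta)|\le\sqrt L\,\Lambda(\theta)$. Applying (6) with $J=\mathcal S(T\theta)$ gives

$$\Lambda(T\theta)\le t(1+KL)\Lambda(\theta)+tKLM\,\Lambda(T\theta)\le\tfrac14\Lambda(\theta)+\tfrac18\Lambda(T\theta).$$

Hence $\Lambda(T\theta)\le\Lambda(\theta)/2$.

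The set $\mathcal K\triangleq\{\Lambda=0\}$ is a product of closed balls, so it is convex and has diameter $2\sqrt{k/L}$. The last inequality shows that $T$ maps $\mathcal K$ into itself and that every fixed point of $T$ lies in $\mathcal K$. Since $\Lambda$ is either zero or larger than $L^{-1/2}$, every orbit enters $\mathcal K$ within $m_0$ steps.

On $\mathcal K$ the Jacobian of $T$ has norm at most $1/8$. The contraction principle gives the unique fixed point $\theta^\circ$ and the stated rate, and $\nabla^2F(\theta^\circ)\succeq\frac78I$. Finally, (6) with $J=\{j\}$ gives $|\theta_j^\circ-\mu_j|\le tKM\sqrt L$. ∎

### Proof of Theorem 3

**Lemma A.2.** *Let $x,\xi$ be independent standard Gaussian vectors, and let $x'_l=a_lx_l+\sqrt{1-a_l^2}\,\xi_l$ with $a_l\in[0,1]$. Put $Pf(x)\triangleq\mathbb E[f(x')\mid x]$. For every positive integrable $f$ and every $y>0$,*

$$\mathbb P\big(f(x)>y\,Pf(x)\big)\le1/y.$$

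Fix $\theta$ and $j$. Translate so that $\theta_j=0$, and rotate so that $B=\operatorname{diag}(b_l)$ with $\beta\le b_l\le1/\alpha$. Write $\theta_i=B^{1/2}z_i$ and $X=B^{1/2}x$. For a diagonal matrix $H$, define

$$\psi_i^H(x)\triangleq\exp\big(\langle x,Hz_i\rangle-\tfrac12\langle z_i,Hz_i\rangle\big),\qquad Z_H\triangleq\sum_i\psi_i^H.$$

Then $w_j=1/Z_B$ and $Z_B\ge\psi_j^B=1$. Also $\psi_i^I$ is the density of $\mathcal N(z_i,I)$ relative to $\mathcal N(0,I)$. So we must bound $\mathbb E[Z_I/Z_B]$ for $x\sim\mathcal N(0,I)$.

If $B\preceq I$, then

$$Z_I/Z_B\le\max_i\psi_i^{I-B}\le\exp\big(\tfrac12\langle x,(I-B)x\rangle\big),$$

and the right side has mean $(\det B)^{-1/2}$. This proves the second claim and covers $\kappa=0$, where $B=I$. Assume now that $\kappa>0$.

**Step 1: Reduction.** Let $S\triangleq I-\tau B$, with entries $s_l=1-\tau b_l\in(0,1]$. We have $\psi_i^I=\psi_i^S(\psi_i^B)^\tau\le\psi_i^SZ_B^\tau$ and $Z_B\ge Z_B^\alpha$. Therefore

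$$Z_I/Z_B\le Z_S/Z_B^{1-\kappa}. \tag{7}$$

**Step 2: Interpolation.** Put $u_l\triangleq\max\{s_l,b_l\}$, and define $v_l$ by $(1-\kappa)u_l+\kappa v_l=s_l$. We claim that

$$(1-\kappa)(u_l^2+b_l-b_l^2)+\kappa v_l^2\le s_l. \tag{8}$$

If $b_l\le s_l$, then $u_l=v_l=s_l$, and (8) is equivalent to

$$(1-\kappa)(1-b_l)\le\tau(1-\tau b_l).$$

At $b_l=\beta$ this is an equality, because $Q_{\alpha,\beta}(\tau)=0$. It persists for $b_l\ge\beta$, because $1-\kappa>\tau^2$.

If $b_l>s_l$, then $u_l=b_l$ and $\kappa v_l=1-\alpha b_l\ge0$. Also $\kappa v_l=s_l-(1-\kappa)b_l\le\kappa s_l\le\kappa$. Thus $v_l^2\le v_l$, and the left side of (8) is at most $(1-\kappa)b_l+\kappa v_l=s_l$. The claim follows.

With $U=\operatorname{diag}(u_l)$ and $V=\operatorname{diag}(v_l)$, define

$$f_i\triangleq e^{\langle x,Uz_i\rangle-\frac12\langle z_i,(U^2+B-B^2)z_i\rangle},\qquad g_i\triangleq e^{\langle x,Vz_i\rangle-\frac12|Vz_i|^2},$$

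and let $f=\sum_if_i$ and $g=\sum_ig_i$. By (8), $\psi_i^S\le f_i^{1-\kappa}g_i^\kappa$. Hölder's inequality gives $Z_S\le f^{1-\kappa}g^\kappa$.

Take $P$ from Lemma A.2 with $a_l=b_l/u_l\le1$. A Gaussian integral shows that $Pf_i=\psi_i^B$, so $Pf=Z_B$. Since $\mathbb Eg=k$, inequality (7) and a second use of Hölder's inequality yield

$$\mathbb E\frac{Z_I}{Z_B}\le\mathbb E\Big[\Big(\frac f{Pf}\Big)^{1-\kappa}g^\kappa\Big]\le\Big(\mathbb E\frac f{Pf}\Big)^{1-\kappa}k^\kappa. \tag{9}$$

**Step 3: The ratio $f/Pf$.** Let $p=1+\beta$. Whenever $u_l>b_l$ we have $u_l\le1$, so $p(u_l-b_l)\le u_l+\beta\le u_l+b_l$. Consequently

$$\mathbb E(f_i/\psi_i^B)^p=\exp\Big(\frac p2\sum_lz_{i,l}^2(u_l-b_l)\big[p(u_l-b_l)-u_l-b_l\big]\Big)\le1.$$

Since $f/Pf\le\max_if_i/\psi_i^B$, we obtain $\mathbb P(f/Pf>y)\le ky^{-1-\beta}$. Use this bound for $y\ge k^{1/\beta}$, and Lemma A.2 for smaller $y$:

$$\mathbb E\frac f{Pf}\le1+\int_1^{k^{1/\beta}}\frac{dy}y+\int_{k^{1/\beta}}^\infty\frac{k\,dy}{y^{1+\beta}}=1+\frac{L+1}\beta\le\frac{3L}\beta.$$

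Substituting in (9) completes the proof. ∎

### Proof of Theorem 4

**Lemma A.3.** *Let $\theta$ be a stationary point of $F$ with $\Delta_j\le1$ and $\sum_i\mathbb Ew_{ij}=1$ for all $j$. If $\max_j|v_j|\le\sqrt L$, then*

$$F(\theta+v)-F(\theta)\ge\frac12\sum_j|v_j|^2\Big(1-6A^2tL\,e^{A\sqrt L|v_j|}\Big).$$

**Step 1: The instance.** The matrix $B$ is diagonal, with up to two groups of coordinates.

- If $\alpha<1$, include a coordinate $x_0$ of variance $1/\alpha=b_+$.
- If $\beta<1$, include coordinates $x_1,\dots,x_k$ of variance $\beta=b_-$.

Since $\kappa>0$, at least one group is present. Let $e_l$ denote the coordinate vectors and $\mathbf 1=e_1+\dots+e_k$. Terms involving an absent group are read as zero.

If $\beta=1$, set $r=0$, $\mu_j=0$ and $N=k$. If $\beta<1$, set

$$s=1-\beta\tau,\qquad r^2=\frac{2L}{2s-\beta},\qquad\mu_j=re_j,\qquad N=e^{(2s-1)r^2/2}=k\,e^{-(1-\beta)r^2/2}.$$

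In the latter case (3) gives $3/4\le s\le1$, so $L\le r^2\le4L$ and $1\le N\le k$. The equation $Q_{\alpha,\beta}(\tau)=0$ can be written as $\alpha(1-\beta)-\beta\tau^2=\tau(2s-\beta)$. Hence, in both cases,

$$kN^{-\alpha}e^{-\beta\tau^2r^2/2}=k^\kappa. \tag{10}$$

**Step 2: An accurate local minimizer.** The function $F$ is invariant under reflecting $x_0$, and under permuting the labels together with $x_1,\dots,x_k$. The points fixed by this orthogonal group form the subspace

$$\theta_j=r'e_j+\omega\mathbf 1,\qquad r',\omega\in\mathbb R.$$

When $\beta=1$ this is the single point $0$, and we put $r'=\omega=0$.

Let $\theta^\circ$ minimize $F$ on this subspace. Its gradient is also fixed by the group, so it lies in the subspace and therefore vanishes. By symmetry, $\sum_i\mathbb Ew_{ij}=1$ for every $j$, and all $\Delta_j$ have a common value $D$.

Stationarity and (5) give $D\le t(D+K\sqrt L)$. If $tL$ is small enough, then

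$$D\le2Kt\sqrt L\le1/(2\sqrt L).$$

For $\beta<1$ we have $D^2=(r'+\omega-r)^2+(k-1)\omega^2$, so

$$|r'-r|\le2D,\qquad\sqrt k\,|\omega|\le2D,\qquad r'>0. \tag{11}$$

Put $r_0\triangleq\log(1/(tL))/(2A\sqrt L)$. Since $t\ge1/k$, we have $r_0\le\sqrt L$. For $tL$ small enough, $6A^2\sqrt{tL}\le1/2$ and $D\le r_0/2$. Lemma A.3 then gives

$$F(\theta^\circ+v)\ge F(\theta^\circ)+\tfrac14\|v\|^2\qquad\text{whenever }\max_j|v_j|\le r_0. \tag{12}$$

This proves claim 1.

**Step 3: A point that attracts soft labels.** Let $z=\zeta e_0+\omega\mathbf 1$, where $\zeta=\sqrt{2\log N}$ if $\alpha<1$ and $\zeta=0$ otherwise. Define

$$h(x)\triangleq\frac{e^{-|x-z|^2/2}}{\sum_le^{-|x-\theta_l^\circ|^2/2}}=\frac{e^{\zeta x_0-\zeta^2/2}}{\Xi(x)},\qquad\Xi(x)\triangleq\sum_{l=1}^ke^{r'(x_l-\omega)-r'^2/2}.$$

We use the bound $\mathbb P(\mathcal N(0,1)\ge y)\ge ce^{-y^2/2}/(1+y)$ for $y\ge0$. For $x=X_i$ we claim that

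$$\mathbb P(\Xi\le CN)\ge c\,e^{-\beta\tau^2r^2/2}/\sqrt L. \tag{13}$$

If $\beta=1$, then $\Xi=k=N$ and there is nothing to prove. Suppose $\beta<1$. By (11), replacing $(r',\omega)$ by $(r,0)$ changes each exponent below by $O(1)$.

- The event $x_i\le sr$ is a deviation of $\sqrt\beta\,\tau r$ standard deviations. Its probability is at least $ce^{-\beta\tau^2r^2/2}/\sqrt L$. On it, the $i$th term of $\Xi$ is at most $Ce^{(2s-1)r^2/2}=CN$.
- The sum of the other terms is independent of $x_i$ and has mean at most $Cke^{-(1-\beta)r^2/2}=CN$. By Markov's inequality it is at most $2CN$ with probability at least $1/2$.

Together these give (13).

If $\alpha=1$, then $h\ge1/(CN)$ on the event in (13). If $\alpha<1$, intersect that event with the independent event $x_0\ge\zeta$, whose probability is at least $cN^{-\alpha}/\sqrt L$. On the intersection $h\ge1/C$. In either case, (10) yields

$$\sum_i\mathbb E\log(1+h(X_i))\ge c\,k^\kappa/L. \tag{14}$$

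**Step 4: Moving one center.** Obtain $\theta'$ from $\theta^\circ$ by replacing $\theta_j^\circ$ with $z$. With $w_{ij}$ evaluated at $\theta^\circ$,

$$\begin{aligned}G(\theta')-G(\theta^\circ)&=\sum_i\mathbb E\log\big(1-w_{ij}+h(X_i)\big)\\&\ge\sum_i\mathbb E\log(1+h(X_i))+\sum_i\mathbb E\log(1-w_{ij}).\end{aligned}$$

By symmetry the last sum does not depend on $j$, so we may average it over $j$. At most one soft label exceeds $1/2$, and $-\log(1-w)\le2w$ for $w\le1/2$. Thus, with $x=X_i$,

$$-\sum_j\log(1-w_{ij})\le2+\log\frac1{\min_lw_{il}}\le2+L+r'\Big(\max_{l\ge1}x_l-\min_{l\ge1}x_l\Big).$$

The right side has mean at most $2+L+r'(r+2\sqrt{2L})\le CL$. Together with (14), this gives

$$G(\theta')-G(\theta^\circ)\ge ck^\kappa/L-CL.$$

The quadratic part of $F$ increases by at most $\frac12|z-\mu_j|^2\le\frac12(\zeta+r+2D)^2\le CL$. Since $t\le1$,

$$F(\theta')-F(\theta^\circ)\le CL-c\,tk^\kappa/L.$$

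This is negative once $t$ exceeds a large constant times $k^{-\kappa}L^2$, which proves claim 2.

By (12), every global minimizer has a center at distance more than $r_0$ from the corresponding $\theta_j^\circ$. That center is at distance at least $r_0/2$ from $\mu_j$, which proves claim 3. ∎

### Proof of Theorem 1

Theorems 2 and 3 give uniqueness for all $t\le ck^{-\kappa}L^{-2}$. Since $1-\eta=t/(1+t)$, the lower bound follows.

If $\kappa>0$ and $k$ is large, the range in Theorem 4 is nonempty. That theorem gives two distinct stationary points at $t=Ck^{-\kappa}L^2$, which proves the upper bound. For $\kappa=0$, and for the finitely many remaining $k$, the upper bound follows from $1-\eta_k\le1$ after enlarging $C$. ∎

### Proof of Corollary 1

Varying $\lambda$ scales $b_-$ and $b_+$ while keeping $b_-/b_+=\rho$. At $\lambda^*$ we have $b_+=1$, so $(\alpha,\beta)=(1,\rho)$. The exponent there is $\kappa_0\triangleq\kappa_0(\rho)$, which is below $1/2$ by (3).

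The case $\rho=1$ follows from the last sentence of Theorem 1. Let $\rho<1$, so that $\kappa_0>0$. Each $Q_{\alpha,\beta}$ is strictly decreasing on $[0,1/2]$. There are three cases with $b_+\ne1$.

*Case $b_+<1$.* Here $\alpha=1$ and $\beta<\rho$. Then $Q_{1,\beta}(\kappa_0)=(\beta-\rho)(\kappa_0^2+\kappa_0-1)>0$, so $\kappa=\tau>\kappa_0$.

*Case $b_-\ge1$.* Here $\kappa=1-1/b_+\ge1-\rho$. This exceeds $\kappa_0$, because $Q_{1,\rho}(1-\rho)=-(1-\rho)^3<0$.

*Case $b_-<1<b_+$.* Here $\alpha\beta=\rho$, $\alpha<1$ and $\tau>0$. Put $m=1-\kappa_0$. If $\alpha\le m$, then $\kappa>1-\alpha\ge\kappa_0$. Otherwise $0<\alpha-m<1/2$, and expansion gives

$$\alpha\,Q_{\alpha,\rho/\alpha}(\alpha-m)=(1-\rho)\,\alpha(2m-\alpha)-\rho\,m(1-m).$$

The right side vanishes at $\alpha=1$ and is strictly decreasing in $\alpha$ on $[m,1]$. It is therefore positive. Hence $\tau>\alpha-m$, that is, $\kappa>\kappa_0$. ∎

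### Proof of Corollary 2

At a stationary point of the empirical SSAR, $\theta_j$ is a weighted average of the sample points. The weights lie in $[0,1]$ and sum to at least $n_j$, the number of samples labeled $j$. Thus $|\theta_j|$ is at most the sum of the sample norms divided by $n_j$, a ratio that converges almost surely to $k\,\mathbb E|X|/\eta$. All stationary points therefore eventually lie in a fixed compact set.

By the uniform strong law of large numbers, the empirical risk and its first two derivatives converge uniformly on compact sets. In either setting, the empirical risk is eventually strictly convex on a fixed small ball around $\theta^\circ$ and has a minimizer in its interior.

Under Theorem 2, the gradient is eventually nonzero on the rest of the compact set. Under Theorem 4, the value at $\theta'$ is eventually below every value on that ball. ∎

## B Auxiliary Lemmas and Proofs

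**Proof of Lemma 1.** In an eigendirection of $\Sigma$ with variance $\sigma^2$,

$$\sup_u\Big\{\frac{(v+u)^2}{2\sigma^2}-\gamma u^2\Big\}=\frac{v^2}{2(\sigma^2-1/(2\gamma))}.$$

Hence $\phi_\gamma=\frac12(x-\theta_y)^T\Sigma_\gamma^{-1}(x-\theta_y)$. In the new coordinates, $|\lambda|\phi_\gamma=\frac12|x-\theta_y|^2$. Substitute this in $R$ and use $\mathbb E|X_j-\theta_j|^2=|\theta_j-\mu_j|^2+\operatorname{tr}B$. ∎

Lemmas A.1 and A.3 both rest on the following estimate.

**Lemma B.1.** *For any $\theta,i,j$ and any unit vector $u$, let $W_{ij}\triangleq\big(|\langle X_i-\theta_j,u\rangle|-\Delta_i\big)_+$. Then*

$$\mathbb E\big[w_{ij}\,e^{W_{ij}^2/A}\big]\le3.$$

**Proof.** Write $X_i=\mu_i+Z$ and $D=|\mu_i-\theta_j|$. Let $u'$ be a unit vector along $\theta_j-\theta_i$, chosen arbitrarily if these points coincide. Put $\xi=\max\{|\langle Z,u\rangle|,|\langle Z,u'\rangle|\}$.

Keep only the $i$th term in the denominator of $w_{ij}$, and use $|\theta_j-\theta_i|\le D+\Delta_i$. This gives

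$$2\log\frac1{w_{ij}}\ge|X_i-\theta_j|^2-|X_i-\theta_i|^2\ge(D+\Delta_i)(D-\Delta_i-2\xi).$$

It follows that $D\le\Delta_i+2\xi+\sqrt{2\log(1/w_{ij})}$. Since $|\langle X_i-\theta_j,u\rangle|\le D+\xi$,

$$W_{ij}^2\le18\xi^2+4\log(1/w_{ij}).$$

As $A=72/\alpha\ge4$, we obtain $w_{ij}e^{W_{ij}^2/A}\le e^{\alpha\xi^2/4}$. Both Gaussians defining $\xi$ have variance at most $1/\alpha$, so the expectation is at most $2\sqrt2$. ∎

**Proof of Lemma A.1.** Fix unit vectors $u_j$, and define $W_{ij}$ using $u=u_j$.

First fix $i$. The weights $w_{ij}$ define a probability measure on pairs $(j,X_i)$. By Lemma B.1, $e^{W_{ij}^2/A}$ has mean at most $3k$ under this measure. By Jensen's inequality, $W_{ij}^2$ has mean at most $2AL$. Thus

$$\sum_j\mathbb E\,w_{ij}|\langle X_i-\theta_j,u_j\rangle|\le\Delta_i+\sqrt{2AL}. \tag{15}$$

Next fix $j$, and put $m_j=\sum_{i\notin\mathcal S}\mathbb Ew_{ij}$. For $i\notin\mathcal S$, consider the density of $\mathcal N(\mu_i,B)$ relative to $\mathcal N(\theta_i,B)$. Its norm of order $L$ under the latter measure is at most $\exp((L-1)\Delta_i^2/(2\beta))\le e^{1/(2\beta)}$. Hölder's inequality, applied first to each expectation and then to the sum, gives

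$$m_j\le e^{1/(2\beta)}\sum_i\big(\mathbb E_{\mathcal N(\theta_i,B)}w_j\big)^{1-1/L}\le e^{1/(2\beta)}k^{1/L}M^{1-1/L}\le CM.$$

The weights $w_{ij}$ with $i\notin\mathcal S$ define a measure of mass $m_j$ on pairs $(i,X_i)$. Lemma B.1 and Jensen's inequality give

$$\sum_{i\notin\mathcal S}\mathbb E\,w_{ij}W_{ij}^2\le Am_j\log(3k/m_j)\le A(2Lm_j+1).$$

For these $i$ we have $\Delta_i\le1$. Hence, using the Cauchy–Schwarz inequality for the second bound,

$$\sum_{i\notin\mathcal S}\mathbb E\,w_{ij}\langle X_i-\theta_j,u_j\rangle^2\le CLM,\qquad\sum_{i\notin\mathcal S}\mathbb E\,w_{ij}|\langle X_i-\theta_j,u_j\rangle|\le C\sqrt L\,M. \tag{16}$$

Now take $u_j$ along $\nabla_jG$. Summing (15) over all $i$ gives (5). Using (15) for $i\in\mathcal S$ and (16) for $j\in J$ gives (6).

If $\mathcal S=\emptyset$, take $u_j$ along $v_j$. Then (4) and (16) give

$$-\sum_jm_j|v_j|^2\le\nabla^2G[v,v]\le CLM\|v\|^2,$$

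which is the Hessian bound. ∎

**Proof of Lemma A.2.** The argument is that of the Schur test. Let $\mathcal E=\{f>yPf\}$. The operator $P$ is the square of the self-adjoint operator $P'$ with parameters $\sqrt{a_l}$. Therefore

$$\mathbb P(x,x'\in\mathcal E)=\mathbb E(P'1_{\mathcal E})^2\ge\mathbb P(\mathcal E)^2.$$

The pair $(x,x')$ is exchangeable, and $f(x')/f(x)+f(x)/f(x')\ge2$. Therefore

$$\mathbb P(x,x'\in\mathcal E)\le\mathbb E\Big[1_{\mathcal E}(x)1_{\mathcal E}(x')\frac{f(x')}{f(x)}\Big]\le\mathbb E\Big[1_{\mathcal E}\frac{Pf}f\Big]\le\frac{\mathbb P(\mathcal E)}y.$$

Comparing the two bounds proves the lemma. ∎

**Proof of Lemma A.3.** We use $\log y\le y-1$ and $e^y-1\le y+\frac12y^2e^{|y|}$. They give

$$\begin{aligned}G(\theta+v)-G(\theta)&=\sum_i\mathbb E\log\sum_jw_{ij}e^{Y_{ij}-|v_j|^2/2}\\&\le\langle\nabla G,v\rangle+\frac12\sum_{i,j}\mathbb E\,w_{ij}Y_{ij}^2e^{|Y_{ij}|}.\end{aligned} \tag{17}$$

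Fix $j$ with $v_j\neq0$, and let $u=v_j/|v_j|$. By assumption, the weights $w_{ij}$ define a probability measure $\nu$ on pairs $(i,X_i)$. Write $W=W_{ij}$ and $H=|\langle X_i-\theta_j,u\rangle|\le1+W$. Lemma B.1 gives $\int e^{W^2/A}d\nu\le e^{2L}$.

For $0<p\le2\sqrt L$, use $W\le A\sqrt L/2+W^2/(2A\sqrt L)$ and Jensen's inequality to obtain

$$\int e^{pH}d\nu\le e^{p+pA\sqrt L/2}\Big(\int e^{W^2/A}d\nu\Big)^{p/(2\sqrt L)}\le e^{pA\sqrt L}.$$

Also $H^2\le2A^2L\,e^{H/(A\sqrt L)}$. Taking $p=|v_j|+1/(A\sqrt L)$ yields

$$\int H^2e^{|v_j|H}d\nu\le6A^2L\,e^{A\sqrt L|v_j|}.$$

Substitute this in (17). By stationarity $\theta-\mu=t\nabla G$, so the linear terms in $F(\theta+v)-F(\theta)$ cancel, and the stated bound follows. ∎
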